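\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bB}{\pmb{B}}
\newcommand{\bC}{\pmb{C}}
\newcommand{\bc}{\pmb{c}}
\newcommand{\bmu}{\pmb{\mu}}
\newcommand{\bnu}{\pmb{\nu}}
\newcommand{\bg}{\pmb{\gamma}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Sl}{sl}

\title{Realizing intransitive preference relations\\ with the fewest cyclic triads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A preference profile on $K$ items is a sum of merit differences and cyclic triads. Almost every profile needs $\binom{K-1}{2}$ triads to be reproduced exactly. This paper asks how many are needed to reproduce only who is strictly preferred to whom. We show that the answer is the least number of directed paths, of length one or two, that cover the upsets of some ranking. Computing this number is NP--hard. Nevertheless, $\lfloor K^2/8\rfloor$ triads always suffice, and a model of at most this size can be found in polynomial time. For odd $K$ the bound is exact, and it is attained precisely when every item is preferred to half of the others. For even $K$ we determine the worst case to within $K/4$. For any complete relation, the saving below $K^2/8$ lies between two constant multiples of the total imbalance of the dominance scores, up to an error of order $K^{3/2}$. A seven--item example illustrates the construction.
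\end{abstract}

\section{Introduction}\label{sec:intro}

Paired comparisons are usually collected in order to decide which of two teams, products or candidates should be favored. Classical models make all such decisions from a single vector of merits, so the decisions are transitive. Intransitive preferences call for additional parameters. Since these parameters must be estimated and interpreted, it is useful to know how many of them a given pattern of preferences requires.

We study this question in the framework of Singh and Davidov (2024). There are $K\ge3$ items, and $\nu_{ij}=-\nu_{ji}$ is the mean outcome of a comparison of $i$ with $j$. Item $i$ is preferred to item $j$ when $\nu_{ij}>0$. For distinct $i,j,k$, the cyclic triad $\bc_{(i,j,k)}$ is the profile that equals $1$ at $(i,j),(j,k),(k,i)$, equals $-1$ at the reversed pairs, and vanishes elsewhere. Every preference profile has the form
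\begin{equation}\label{eq:model}
\bnu=\bB\bmu+\bC\bg,\qquad (\bB\bmu)_{ij}=\mu_i-\mu_j,\qquad
\bC\bg=\sum_{i<j<k}\gamma_{ijk}\,\bc_{(i,j,k)} .
\end{equation}
The size $s(\bg)$ of a model is the number of its nonzero coefficients, and a minimal model for $\bnu$ is a representation \eqref{eq:model} of least size. The triads span a space of dimension $\binom{K-1}{2}$ (Jiang et al., 2011; Saari, 2014). Outside a finite union of proper subspaces, therefore, minimal models have size $\binom{K-1}{2}$.

Singh and Davidov distinguish cyclicality, a property of the vector $\bnu$, from intransitivity, a property of its signs. They observe that the first can occur without the second, and they evaluate fitted models both by their size and by the number of signs they get wrong. This suggests the question addressed here: \emph{how many triads must a model contain in order to produce a given preference relation?}

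Two lines of earlier work are relevant. The first measures intransitivity combinatorially. Kendall and Babington Smith (1940) count intransitive triples. Slater (1961) counts the upsets of the best ranking; the largest possible value of his index is $K^2/4-\Theta(K^{3/2})$ (Spencer, 1971, 1980; de la Vega, 1983). Ryser (1964) and Fulkerson (1965) bound the number of upsets in terms of the scores. Yuster (2023) counts inversions of sets of at most three items, and places the worst case asymptotically between $K^2/12$ and $0.0992K^2$. An inversion reverses all comparisons in the set whatever their directions, whereas a triad pushes them around a cycle, and our results show that the two counts differ by a constant factor in the worst case.

The second line asks how rich a model must be to generate a prescribed relation. For majority voting, $\Theta(K/\log K)$ voters are necessary and sufficient in the worst case (McGarvey, 1953; Stearns, 1959; Erd\H{o}s and Moser, 1964). Closest to our work, Rajkumar et al.\ (2021) bound the least rank of an antisymmetric matrix with prescribed signs. Their upper bound, like ours, starts from a ranking and corrects its upsets, in their case by rank--two terms. Work on triads has concentrated on estimation, selection and testing (Singh and Davidov, 2024, 2026; Okahara et al., 2026). To our knowledge the question above has not been studied, and the only general bound on record is the dimension $\binom{K-1}{2}$.

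We obtain three groups of results.
\begin{enumerate}
\item We give an exact combinatorial formula for the least number of triads that produce a given set of strict preferences. It also yields the least ranking error attainable by a model of any given size. Evaluating the formula is NP--hard.

\item We prove that $\lfloor K^2/8\rfloor$ triads, asymptotically a quarter of the dimension, always suffice and can be found in polynomial time. For odd $K$, exactly this many are needed if and only if every item is preferred to half of the others. For even $K$ the worst case lies between $K(K-2)/8$ and $\lfloor K^2/8\rfloor$.

\item For complete relations we bound the number of triads from both sides by the dominance scores. It is $(1+o(1))K^2/8$ if and only if the coefficient of consistency of Kendall and Babington Smith tends to zero.
\end{enumerate}

Section \ref{sec:formula} presents the formula and Section \ref{sec:extremal} the extremal results. An example is worked out in Section \ref{sec:example}, and Section \ref{sec:discussion} lists what remains open. All proofs are in the Supplement.

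\section{Preference relations, upsets and minimal models}\label{sec:formula}

This section defines the quantity of interest and reduces its computation to a problem about rankings.

\subsection{The triad number}

A \emph{preference relation} $\D$ is a set of ordered pairs of distinct items that contains at most one of $(i,j)$ and $(j,i)$. Its elements are called arcs, and we write $i\to j$ for $(i,j)\in\D$. The relation is \emph{complete}, or a tournament, if every two items are joined by an arc. A profile $\bnu$ \emph{realizes} $\D$ if $\nu_{ij}>0$ whenever $i\to j$. Pairs that are not joined by an arc are unconstrained.

\begin{definition}
The triad number of $\D$ is
\[
\tau(\D)=\min\{s(\bg):\ \bB\bmu+\bC\bg \text{ realizes } \D \text{ for some } \bmu\in\mathbb{R}^K\}.
\]
\end{definition}

Thus $\tau(\D)$ is the best lower bound on the size of the minimal model that follows from the preferences in $\D$ alone. It cannot decrease when arcs are added.

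\begin{example}\label{ex:one}
Let $K\to1$, and let $i\to j$ for all other pairs $i<j$. This relation has $K-2$ intransitive triples. It is realized by $\bB\bmu+\bc_{(K,1,2)}$ with $\mu_i=-i/K$, so $\tau(\D)=1$. A small generic perturbation of this profile realizes the same relation, but its minimal models have size $\binom{K-1}{2}$.
\end{example}

\subsection{Chains of upsets}

A \emph{ranking} is a bijection $\pi$ from the items to $\{1,\ldots,K\}$, and $i$ is \emph{above} $j$ if $\pi(i)<\pi(j)$. An \emph{upset} is an arc $j\to i$ with $i$ above $j$. Let $u(\pi)$ be the number of upsets. Slater's index is $\Sl(\D)=\min_\pi u(\pi)$, and a minimizer is called a \emph{Slater ranking}.

\begin{definition}
A chain is a set of ordered pairs of the form $\{(i,j)\}$ or $\{(i,j),(j,k)\}$, with $i,j,k$ distinct. The least number of chains whose union contains all upsets of $\pi$ is denoted by $p(\pi)$.
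\end{definition}

Nonempty subsets of chains are chains, so the upsets can be partitioned into $p(\pi)$ chains. Let $G_\pi$ be the graph whose vertices are the upsets, two being adjacent when they form a chain. Then $u(\pi)-p(\pi)$ is the size of a maximum matching of $G_\pi$.

One triad can produce both upsets of a chain $k\to j\to i$. In doing so it also pushes $\nu_{ik}$ upward, possibly against $\D$. A triad used for a single upset disturbs two further pairs. The next theorem states that, for an optimal ranking, these side effects cost nothing.

\begin{theorem}\label{thm:formula}
For every preference relation, complete or not,
\[
\tau(\D)=\min_\pi p(\pi).
\]
For any minimizing $\pi$ there is a model of size $\tau(\D)$ with merits $\mu_i=\{(K+1)/2-\pi(i)\}/K$ and integer coefficients $|\gamma_{ijk}|\le\tau(\D)$, in which $\nu_{ij}\ge1/K$ whenever $i\to j$.
\end{theorem}

In particular, neither extreme coefficients nor vanishing margins are needed to reach the optimum. The theorem also determines what smaller models can achieve. Let $RE(\bnu)$, the ranking error, be the number of arcs $i\to j$ with $\nu_{ij}\le0$.

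\begin{corollary}\label{cor:error}
For every preference relation, $\Sl(\D)/2\le\tau(\D)\le\Sl(\D)$. Moreover, for every integer $s\ge0$,
\[
\min\{RE(\bB\bmu+\bC\bg):\ \bmu\in\mathbb{R}^K,\ s(\bg)\le s\}
=\min_\pi\,\max\{u(\pi)-2s,\ p(\pi)-s,\ 0\}.
\]
\end{corollary}

\begin{remark}
Suppose a multiple testing procedure declares a set $\widehat{\D}$ of strict preferences, all of which are correct with probability at least $1-\alpha$. Then $\tau(\widehat{\D})$ is a lower confidence bound, of level $1-\alpha$, for the size of the minimal model. Such a relation is usually incomplete, a case covered by Theorem \ref{thm:formula}.
\end{remark}

For a fixed ranking, $p(\pi)$ is found by a matching algorithm. Optimizing over rankings is harder.

\begin{theorem}\label{thm:np}
Given a preference relation $\D$ and an integer $s$, deciding whether $\tau(\D)\le s$ is NP--complete, even for complete relations.
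\end{theorem}

\section{Relations requiring the most triads}\label{sec:extremal}

We now bound the triad number over all relations and identify the relations for which it is largest. The dominance score $d_i$ is the number of items $j$ with $i\to j$. A relation is \emph{regular} if $d_i=(K-1)/2$ for all $i$. A regular relation is necessarily complete, and one exists for every odd $K$.

\subsection{The worst case}

Corollary \ref{cor:error} gives a bound of about $K^2/4$. Halving it requires that, when upsets are most numerous, nearly all of them can be paired into chains. Slater rankings have this property.

\begin{theorem}\label{thm:upper}
If $\D$ is complete, then every Slater ranking satisfies $p(\pi)\le\lfloor K^2/8\rfloor$. Consequently, for every preference relation,
\[
\tau(\D)\le\lfloor K^2/8\rfloor .
\]
A model of size at most $\lfloor K^2/8\rfloor$ realizing $\D$ can be computed in time polynomial in $K$.
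\end{theorem}

In graph--theoretic terms, every minimum feedback arc set of a tournament on $K$ vertices splits into at most $K^2/8$ directed paths of length one or two. The algorithm does not need a Slater ranking. Whenever the current ranking violates the bound, the matching computation supplies a ranking with fewer upsets.

\begin{theorem}\label{thm:regular}
If $K$ is odd, then $\tau(\D)=(K^2-1)/8$ if and only if $\D$ is regular. If $K$ is even, then
\[
K(K-2)/8\le\max_{\D}\tau(\D)\le\lfloor K^2/8\rfloor .
\]
\end{theorem}

Theorem \ref{thm:regular} implies that all regular relations on $K$ items have exactly the same triad number, however different their structure. Slater's index behaves differently: it is asymptotically maximal only for quasi--random tournaments (Chung and Graham, 1991).

\subsection{Dominance scores}

For a complete relation, measure the departure from regularity by
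\[
\Delta=\sum_{i=1}^K\Big|d_i-\frac{K-1}{2}\Big| .
\]

\begin{theorem}\label{thm:scores}
For every complete preference relation,
\[
\frac12\Big\lfloor\frac{K^2}{4}\Big\rfloor-\frac{\Delta}{2}
\ \le\ \tau(\D)\ \le\
\frac{K^2}{8}-\frac{\Delta}{24}+K^{3/2}.
\]
\end{theorem}

The lower bound is a score argument of the kind used by Ryser (1964) and Fulkerson (1965); the upper bound is the new part. Together they show that $\tau(\D)=(1+o(1))K^2/8$ if and only if $\Delta=o(K^2)$. By Kendall and Babington Smith (1940), the number of intransitive triples is
\[
\frac{K(K^2-1)}{24}-\frac12\sum_{i=1}^K\Big(d_i-\frac{K-1}{2}\Big)^2 .
\]
The last sum lies between $\Delta^2/K$ and $K\Delta/2$. Hence $\Delta=o(K^2)$ if and only if the number of intransitive triples is asymptotically maximal, that is, their coefficient of consistency tends to zero.

\begin{remark}
For a uniformly random complete relation, $\mathbb{E}\Delta\le K^{3/2}/2$. Theorems \ref{thm:upper} and \ref{thm:scores} then give $\tau(\D)=K^2/8-O_p(K^{3/2})$, so the worst case is, to first order, the typical one.
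\end{remark}

\section{Illustrative example}\label{sec:example}

Let $K=7$, and let $i\to j$ when $j-i\equiv1,2$ or $4 \pmod 7$. This is a regular extension of rock--paper--scissors. The seven intransitive triples $\{i,i+1,i+3\}$ share no arc, so every ranking has at least seven upsets. The ranking $1,\ldots,7$ has exactly seven, and they form the six chains
\[
7\to4\to1,\qquad 7\to1,\qquad 6\to1,\qquad 7\to2,\qquad 5\to2,\qquad 6\to3 .
\]
With $\mu_i=(4-i)/7$, the construction behind Theorem \ref{thm:formula} gives
\[
\bnu=\bB\bmu+\bc_{(7,4,1)}+2\bc_{(7,1,3)}+\bc_{(6,1,2)}+\bc_{(7,2,3)}+\bc_{(5,2,3)}+\bc_{(6,3,4)} .
\]
The first triad produces two upsets but works against $7\to1$, which is why the second has coefficient $2$. Table \ref{tab:example} confirms that all $21$ signs are correct.

\begin{table}[ht]
\centering
\caption{The values $7\nu_{ij}$, $i<j$. They are positive exactly when $j-i\in\{1,2,4\}$.}
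\label{tab:example}
\begin{tabular}{c|rrrrrr}
$i\backslash j$ & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
1 & $8$ & $16$ & $-4$ & $4$ & $-2$ & $-1$\\
2 & & $15$ & $2$ & $-4$ & $11$ & $-2$\\
3 & & & $8$ & $9$ & $-4$ & $25$\\
4 & & & & $1$ & $9$ & $-4$\\
5 & & & & & $1$ & $2$\\
6 & & & & & & $1$
\end{tabular}
\end{table}

The full model has $15$ triads, and by Theorem \ref{thm:regular} no model with fewer than six realizes this relation. With equal merits every pair would have to lie in a triad, so at least seven would be needed. Hence every sparsest model assigns unequal merits to the items, although the relation treats them all alike.

\section{Discussion}\label{sec:discussion}

The triad number measures how much cyclicality a given pattern of intransitivity forces. For a league of $20$ teams the full model has $171$ triads, while at most $50$ are needed for any set of strict preferences, and some sets need at least $45$. Since only signs are involved, the results also apply to binary comparisons in which $i$ defeats $j$ with probability $F(\nu_{ij})$, where $F$ is strictly increasing and $F(0)=1/2$. The models we construct are not meant to approximate the magnitudes $\nu_{ij}$. As Section \ref{sec:example} shows, the merits in a model chosen only for parsimony and correct signs should be interpreted with care.

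Several questions remain. We have not determined the exact maximum for even $K$, and we conjecture that it is $K(K-2)/8$. We do not claim that the constant $1/24$ or the error term in Theorem \ref{thm:scores} is optimal. Relations with prescribed ties, and dictionaries containing longer cycles, are not covered by our arguments.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}
{\bf\Large Supplement}
\end{center}

\section{Proofs}

The results are proved in the order in which they were stated. Auxiliary lemmas appear where they are first needed.

\subsubsection*{Proof of Theorem \ref{thm:formula}:}

The main step is an exchange lemma. Exchanging two items is the standard way to show that Slater rankings respect the covering relation, so that each of their upsets lies in an intransitive triple; see Banks et al.\ (1991) and, for a strengthening, Chindelevitch and Harutyunyan (2026). Here the chains must also be rearranged.

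\begin{lemma}\label{lem:exchange}
Let $\cP$ be a partition of the upsets of $\pi$ into chains, and let $\{(b,a)\}\in\cP$. Then at least one of the following holds:
\begin{itemize}
\item[(i)] there is an item $k\notin\{a,b\}$ for which neither $k\to a$ nor $b\to k$;
\item[(ii)] the ranking $\pi'$ obtained by exchanging $a$ and $b$ satisfies $p(\pi')\le|\cP|-1$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that (i) fails. Then for every $k\notin\{a,b\}$,
\begin{equation}\label{eq:cover}
a\to k \ \text{ implies }\ b\to k,\qquad\text{and}\qquad k\to b\ \text{ implies }\ k\to a .
\end{equation}
Let $H$, $M$ and $L$ be the sets of items above $a$, between $a$ and $b$, and below $b$, respectively.

A two--arc chain of $\cP$ with middle item $a$ has the form $k\to a\to h$ with $h\in H$; call $k$ the parent of $h$. One with middle item $b$ has the form $l\to b\to k$ with $l\in L$; call $k$ the parent of $l$. In both cases $k\notin\{a,b\}$, because $(b,a)$ is a chain on its own. Each upset lies in only one chain, so every item has at most one parent. Items in $M$ have none.

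Let $W$ consist of $M$ and all its descendants. An item that has a parent belongs to $W$ if and only if its parent does. Also, $a\to h$ for every $h\in W\cap H$, and $l\to b$ for every $l\in W\cap L$.

Define a map $\phi$ on ordered pairs as follows. If one entry is in $W$ and the other is in $\{a,b\}$, interchange $a$ and $b$. Otherwise leave the pair unchanged. Then $\phi$ maps each two--arc chain of $\cP$ onto a chain. Indeed, if the middle item is $a$ or $b$, the two ends are both in $W$ or both outside it. Any other middle item is not moved, and the ends are either unchanged or have $a$ and $b$ interchanged.

It remains to check that each upset of $\pi'$ is the image under $\phi$ of an upset of $\pi$ other than $(b,a)$. The arc $(b,a)$ itself is not an upset of $\pi'$. The other arcs are of three kinds.
\begin{itemize}
\item An arc that does not join $\{a,b\}$ to $W$ is fixed by $\phi$. Since $M\subseteq W$, it is an upset of $\pi'$ if and only if it is an upset of $\pi$.
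\item For $h\in W\cap H$, \eqref{eq:cover} shows that $a\to h$ and $b\to h$. Both are upsets of both rankings, and $\phi$ interchanges them. The same holds for $l\to a$ and $l\to b$ when $l\in W\cap L$.
\item For $k\in M$, an upset of $\pi'$ joining $k$ to $\{a,b\}$ is $k\to b$ or $a\to k$. By \eqref{eq:cover}, it is the image of the arc $k\to a$ or $b\to k$, respectively, which is an upset of $\pi$.
\end{itemize}
Hence the images of the other $|\cP|-1$ chains cover the upsets of $\pi'$.
\end{proof}

\begin{proof}[Proof of the theorem]
Suppose that $\bB\bmu+\bC\bg$ realizes $\D$. Orient each of the $s(\bg)$ triads so that its coefficient is positive, and let $\pi$ rank the items by nonincreasing merit. If $j\to i$ is an upset, then $\mu_j-\mu_i\le0<\nu_{ji}$, so one of the triads equals $1$ at $(j,i)$. Of the three ordered pairs at which a triad equals $1$, at most two point upward, and any two form a chain. Thus $p(\pi)\le s(\bg)$, which gives $\min_\pi p(\pi)\le\tau(\D)$.

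Conversely, let $\pi$ minimize $p$, and let $\cP$ partition its upsets into $p(\pi)$ chains. By Lemma \ref{lem:exchange}, every one--arc chain of $\cP$ satisfies (i). The construction below uses only this property. Assign a triad $\bc_P$ to each $P\in\cP$.
\begin{itemize}
\item If $P=\{(b,a)\}$, take $\bc_P=\bc_{(b,a,k)}$ with $k$ as in (i). This triad is nonnegative on every arc of $\D$.
\item If $P=\{(k,j),(j,i)\}$, take $\bc_P=\bc_{(k,j,i)}$. The only arc of $\D$ on which it can be negative is $(k,i)$. If $k\to i$, this arc is an upset, and we let $P^+$ be the chain of $\cP$ containing it.
\end{itemize}
In all other cases $P^+$ is undefined. If $P^+$ has two arcs, its extreme items are strictly farther apart in the ranking than those of $P$. If it has one arc, it has no successor. Hence the map $P\mapsto P^+$ has no cycles.

Let $g_P$ be the number of chains, including $P$, from which $P$ is reached by iterating this map. Then $g_P\le|\cP|$ and
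\[
g_P=1+\sum_{Q:\,Q^+=P}g_Q .
\]
The profile $\sum_P g_P\bc_P$ is nonnegative on the arcs that are not upsets. On an upset belonging to $P$ it is at least $g_P-\sum_{Q:\,Q^+=P}g_Q=1$. The stated merits contribute at least $1/K$ on arcs that are not upsets, and at least $-(K-1)/K$ on upsets. So $\bB\bmu+\sum_Pg_P\bc_P$ is at least $1/K$ on every arc, and $\tau(\D)\le|\cP|$.

Finally, by the first paragraph no smaller model realizes $\D$. The triads $\bc_P$ therefore lie on distinct triples, and the nonzero coefficients are $\pm g_P$.
\end{proof}

\subsubsection*{Proof of Corollary \ref{cor:error}:}

\begin{proof}
The first claim follows from $u(\pi)/2\le p(\pi)\le u(\pi)$. Next, $RE(\bnu)\le r$ if and only if $\bnu$ realizes a relation obtained by deleting at most $r$ arcs from $\D$. By Theorem \ref{thm:formula}, a model of size at most $s$ with this property exists if and only if, for some $\pi$, at most $s$ chains cover all but at most $r$ upsets. We may take these chains to be disjoint sets of upsets, and at most $u(\pi)-p(\pi)$ of them can then have two arcs. So they cover at most $\min\{2s,\ s+u(\pi)-p(\pi),\ u(\pi)\}$ upsets. This value is attained by taking chains from a maximum matching first. Subtracting it from $u(\pi)$ gives the formula.
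\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:np}:}

\begin{proof}
Membership in NP follows from Theorem \ref{thm:formula}. Given a tournament $\D$ on a set $V$ of $n$ items and an integer $1\le k\le\binom n2$, it is NP--hard to decide whether $\Sl(\D)\le k$ (Alon, 2006; Charbit et al., 2007).

Construct a tournament $\D'$ on five groups $V,V_1,V_2,V_3,V_4$, of sizes $n$, $kn$, $k$, $k(n-1)$ and $n-1$. On $V$ it equals $\D$, and on each other group it is transitive. Arcs between groups go from the earlier group to the later one, with two exceptions: all arcs between $V$ and $V_2$ go from $V_2$ to $V$, and all arcs between $V_2$ and $V_4$ go from $V_4$ to $V_2$. We show that $\tau(\D')\le kn$ if and only if $\Sl(\D)\le k$.

Assign to each arc from $V_2$ to $V$ its own item of $V_1$, and to each arc from $V_4$ to $V_2$ its own item of $V_3$. This gives $2kn-k$ intransitive triples that share no arc with each other or with $\D$. Hence
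\[
2\tau(\D')\ge\Sl(\D')\ge\Sl(\D)+2kn-k,
\]
and $\tau(\D')\le kn$ implies $\Sl(\D)\le k$.

Conversely, suppose that $\Sl(\D)\le k$. Rank the groups in the order listed, using a Slater ranking within each. Let $v_1,\ldots,v_k$ be the items of $V_2$. If there is an $l$th upset within $V$, say $j\to i$, form the chain $v_l\to j\to i$. Otherwise choose any $j\in V$ and form the chain $v_l\to j$. Pair the other $n-1$ arcs from $v_l$ to $V$ with the $n-1$ arcs from $V_4$ to $v_l$. The resulting $kn$ chains cover all upsets, so $\tau(\D')\le kn$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:upper}:}

Fix a ranking $\pi$. For sets of items $S$ and $S'$, let $u(S,S')$ be the number of upsets from $S$ to $S'$, and let $N(S,S')$ be the number of pairs $(i,j)\in S\times S'$ with $i$ above $j$. For a partition $(X,Y,Z)$ of the items into possibly empty sets of sizes $x,y,z$, put
\[
F=F_\pi(X,Y,Z)=u(Z,X)+\tfrac12\{u(Z,Y)+u(Y,Y)+u(Y,X)\}.
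\]
Equivalently, with $\xi_i=1,\frac12,0$ on $X,Y,Z$, respectively,
\begin{equation}\label{eq:Fxi}
F=\sum_{\text{upsets } j\to i}\min\{\xi_i,\,1-\xi_j\}.
\end{equation}
The \emph{blocks} of the partition are the connected components of the undirected graph formed on $Y$ by the upsets. Their number is denoted by $q$.

The first lemma below bounds $p(\pi)$ in terms of $F$, and the second bounds $F$. We use the Tutte--Berge formula in the following form (Berge, 1958; Edmonds, 1965).

\begin{fact}\label{fact:TB}
In a graph with vertex set $U$, the size of a maximum matching is the minimum, over $U'\subseteq U$, of $|U\setminus U'|+\sum_H\lfloor|H|/2\rfloor$. Here $H$ runs over the components of the subgraph induced by $U'$. A maximum matching and a minimizing set can be found in polynomial time.
\end{fact}

\begin{lemma}\label{lem:dual}
For every ranking $\pi$ one can find, in polynomial time, a partition $(X,Y,Z)$ such that the top item is in $X$, the bottom item is in $Z$, every block has at least two items, and $p(\pi)\le F+q/2$.
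\end{lemma}

\begin{proof}
For a set $U'$ of upsets let $g(U')=\sum_H\lceil|H|/2\rceil$, summed over the components of the subgraph of $G_\pi$ induced by $U'$. By Fact \ref{fact:TB}, $p(\pi)=\max g(U')$. Fix a maximizer $U'$.

Let $Y$ be the set of items that are both entered and left by arcs of $U'$. Divide the remaining items between $X$ and $Z$ so that no arc of $U'$ leaves an item of $X$ or enters an item of $Z$. No upset leaves the top item or enters the bottom item, so these can be placed in $X$ and $Z$, respectively.

Let $U''\supseteq U'$ be the set of all upsets from $Y\cup Z$ to $X\cup Y$, and add its missing arcs to $U'$ one at a time. Arcs of $U''$ are adjacent only through items of $Y$. At every stage, all arcs at a given item of $Y$ lie in one component, since at least one enters the item and at least one leaves it. A new arc is therefore adjacent to at most two components. Since
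\[
\lceil(h+h'+1)/2\rceil\ge\lceil h/2\rceil+\lceil h'/2\rceil\qquad\text{for integers } h,h'\ge0,
\]
we obtain $g(U'')\ge p(\pi)$. The components of $U''$ are the single arcs from $Z$ to $X$ and, for each block, the set of arcs meeting that block. Hence
\begin{equation}\label{eq:blocks}
p(\pi)\le u(Z,X)+\sum_{\text{blocks }S}\Big\lceil\frac{u(Z,S)+u(S,S)+u(S,X)}{2}\Big\rceil .
\end{equation}
If a block $S$ has only one item, move it to $X$ when $u(Z,S)\ge u(S,X)$, and to $Z$ otherwise. Its term in \eqref{eq:blocks} is then replaced by $\max\{u(Z,S),u(S,X)\}$, which is no smaller, and the terms of the other blocks do not change. After all such blocks have been removed, \eqref{eq:blocks} gives $p(\pi)\le F+q/2$.
\end{proof}

Comparing a Slater ranking with its rearrangements is a familiar technique; see, e.g., Havet and Thomass\'e (2000). We use two rearrangements that together account for all terms of $F$. Put
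\[
w=N(X,Y\cup Z)-2u(Y\cup Z,X).
\]

\begin{lemma}\label{lem:key}
Let $\pi$ be a Slater ranking of a complete relation on any number $K$ of items. Let $(X,Y,Z)$ be any partition, and let $S$ be a block or the empty set. Then $w\ge0$ and
\begin{equation}\label{eq:key}
8F\le K^2-(x-z)^2-y-|S|(y-|S|)-4N(Z,X)-2\max\{N(Z,Y)+w,\ N(Y,X)\}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that another ranking disagrees with $\pi$ on a set $I$ of pairs, of which $u(I)$ are upsets of $\pi$. That ranking has $u(\pi)+|I|-2u(I)$ upsets, so $2u(I)\le|I|$.

Let $\pi_1$ be obtained from $\pi$ by moving $X$ to the bottom, keeping the orders within $X$ and within $Y\cup Z$. Its disagreement set $I_1$ satisfies
\[
|I_1|=xy+xz-N(Y,X)-N(Z,X),\qquad u(I_1)=u(Y,X)+u(Z,X).
\]
In particular $w=|I_1|-2u(I_1)\ge0$.

Put $S'=Y\setminus S$. No upset joins $S$ and $S'$. After interchanging their names if necessary, $2N(S,S')\ge|S||S'|$. Let $\pi_2$ list $Z$ and then $X$, each in the order of $\pi$, followed by $S$ and then $S'$, each in the reverse order. Its disagreement set $I_2$ consists of the pairs counted by $N(X\cup Y,Z)$, those counted by $N(Y,X)$, and all pairs within $Y$ except those counted by $N(S,S')$. Thus
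\begin{align*}
|I_2|&=xz+yz-N(Z,X)-N(Z,Y)+N(Y,X)+\binom y2-N(S,S'),\\
u(I_2)&\ge u(Z,X)+u(Z,Y)+u(Y,Y).
\end{align*}
It follows that
\begin{align*}
8F&\le4u(I_1)+4u(I_2)\le2|I_1|-2w+2|I_2|\\
&\le(2x+y)(2z+y)-y-|S||S'|-4N(Z,X)-2\{N(Z,Y)+w\}.
\end{align*}
Since $(2x+y)(2z+y)=K^2-(x-z)^2$, this is \eqref{eq:key} with the first term of the maximum.

Now reverse all arcs, reverse the ranking, and interchange $X$ and $Z$. The result is again a Slater ranking, with the same $F$, the same blocks and the same $N(Z,X)$, while $N(Z,Y)$ becomes $N(Y,X)$. Applying the bound just proved, and dropping the nonnegative term corresponding to $w$, gives the second term.
\end{proof}

If every block has at least two items and $S$ is one of them, then $|S|(y-|S|)\ge4(q-1)$. Hence, for a Slater ranking and any partition without one--item blocks,
\begin{equation}\label{eq:key2}
8F+4q\le K^2-(x-z)^2-y+4\,\mathbb{I}(y>0)-4N(Z,X)-2\max\{N(Z,Y)+w,\ N(Y,X)\}.
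\end{equation}

\begin{proof}[Proof of the theorem]
By adding arcs we may assume that $\D$ is complete. Let $\pi$ be a Slater ranking and take the partition of Lemma \ref{lem:dual}. Either $y=0$ or $y\ge2$, so \eqref{eq:key2} gives $8p(\pi)\le K^2+2$. As $K^2\equiv0,1$ or $4\pmod8$, we conclude that $p(\pi)\le\lfloor K^2/8\rfloor$. Theorem \ref{thm:formula} gives the bound on $\tau(\D)$.

This bound on $p(\pi)$ used only the inequalities $u(\pi_1)\ge u(\pi)$ and $u(\pi_2)\ge u(\pi)$. For the algorithm, start from any ranking. While $p(\pi)>\lfloor K^2/8\rfloor$, compute the partition of Lemma \ref{lem:dual} and replace $\pi$ by one of $\pi_1,\pi_2$ that has fewer upsets. This stops after at most $\binom K2$ steps.

Next, partition the upsets into $p(\pi)$ chains. If some one--arc chain violates (i) of Lemma \ref{lem:exchange}, exchange its two items and recompute the partition. Each exchange lowers $p(\pi)$, so there are at most $K^2/8$ of them. When none is needed, the construction in the proof of Theorem \ref{thm:formula} yields a model of size at most $p(\pi)\le\lfloor K^2/8\rfloor$.
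\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:regular}:}

For a complete relation let $e_i=2d_i-(K-1)$ and $e(S)=\sum_{i\in S}e_i$. Thus $e(S)$ is the number of arcs leaving $S$ minus the number entering it. Since $\sum e_i=0$ and $\sum|e_i|=2\Delta$, we have $e(S)\le\Delta$.

\begin{proof}
Let $\D$ be complete, and let $S$ be the top $\lfloor K/2\rfloor$ items of any ranking. There are $\{\lfloor K^2/4\rfloor-e(S)\}/2$ arcs entering $S$. All are upsets, and no two form a chain. By Theorem \ref{thm:formula},
\begin{equation}\label{eq:lower}
\tau(\D)\ge\frac12\Big\lfloor\frac{K^2}4\Big\rfloor-\frac\Delta2 .
\end{equation}
With Theorem \ref{thm:upper}, this gives $\tau(\D)=(K^2-1)/8$ for regular relations. For even $K$, deleting one item from a regular relation on $K+1$ items leaves a relation with $\Delta=K/2$. This proves the claim for even $K$.

Now let $K=2n+1$, and suppose that $\D$ is not regular. An incomplete relation has two completions that differ in one arc, and they cannot both be regular. So we may assume that $\D$ is complete. All $e_i$ are then even, and some are nonzero. We must find a ranking with $8p<K^2-1$.

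Moving the top item $i$ of a ranking to the bottom increases the number of upsets by $e_i$. In a Slater ranking, therefore, the top item has $e_i\ge0$, and if $e_i=0$ the move produces another Slater ranking. Repeating it as needed, we obtain a Slater ranking $\pi$ whose top item has $e_i\ge2$.

\medskip\noindent
\emph{Case 1: $e_i\ge0$ for each of the top $n+1$ items.} Suppose that $8p(\pi)\ge K^2-1$, and take the partition of Lemma \ref{lem:dual}. By \eqref{eq:key2},
\[
(x-z)^2+4N(Z,X)+2\max\{N(Z,Y)+w,\ N(Y,X)\}\le3 .
\]
So $|x-z|\le1$, $N(Z,X)=0$, $w\le1$ and $N(Y,X)\le1$. If $y=0$, then $X$ consists of the top $x\le n+1$ items. If $y\ge2$, then $x\le n$ and $X$ lies among the top $x+1$ items. In both cases $X$ lies among the top $n+1$ items and contains the top item, so $e(X)\ge2$.

On the other hand, the pairs in which an item of $X$ is above an item outside $X$ contribute exactly $w$ to $e(X)$. There is at most one pair with $i\notin X$ above $j\in X$. If it exists, $i$ and $j$ are consecutive, because an item between them would create a second such pair. Consecutive items of a Slater ranking never form an upset, so this pair contributes $-1$. Hence $e(X)\le w\le1$, a contradiction.

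\medskip\noindent
\emph{Case 2: some item $v$ has $\pi(v)\le n+1$ and $e_v\le-2$.} Let $\pi^*$ be obtained by moving $v$ to the bottom. Let $(X^*,Y,Z^*)$ be the partition that Lemma \ref{lem:dual} gives for $\pi^*$, so that $v\in Z^*$, and write $F^*=F_{\pi^*}(X^*,Y,Z^*)$. Put $X=X^*\cup\{v\}$ and $Z=Z^*\setminus\{v\}$. From here on $F$, $N$ and $\xi$ refer to $\pi$ and $(X,Y,Z)$. The blocks are the same for both rankings, because $v\notin Y$.

Let $y_0$ and $z_0$ be the numbers of items of $Y$ and of $Z$ above $v$ in $\pi$, and let $y_1=y-y_0$. By \eqref{eq:Fxi}, $F^*$ and $F$ differ only in the arcs at $v$. At least $n+1$ arcs enter $v$, so the arcs at $v$ contribute to $F^*$ the amount
\[
\sum_{i:\,v\to i}\xi_i\le\Big(x-1+\frac y2\Big)-(n+1)+\sum_{j:\,j\to v}(1-\xi_j).
\]
Their contribution to $F$ is the last sum restricted to the items $j$ below $v$. Using $2x+y=K+x-z$, we get
\[
F^*-F\le\frac{x-z-3}{2}+z_0+\frac{y_0}{2}.
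\]
Set $t=2-(x-z)$, so that $-(x-z)^2+4(x-z-3)=-t^2-8$. Combining the last display with \eqref{eq:key2} yields $8p(\pi^*)\le8F^*+4q\le K^2-4+E$, where
\[
E=8z_0+4y_0-y-t^2-4N(Z,X)-2\max\{N(Z,Y),\ N(Y,X)\}.
\]
It suffices to show that $E\le0$. If some item of $X$ is below $v$, then $N(Z,X)\ge2z_0$ and $N(Y,X)\ge2y_0$, and we are done.

Otherwise $x+y_0+z_0=\pi(v)\le n+1$, while $y_1+z-z_0\ge n$ items are below $v$. Subtracting shows that $r=2z_0+y_0-y_1$ satisfies $r\le t-1$. We also have
\[
N(Z,X)\ge z_0,\qquad N(Y,X)\ge y_0,\qquad N(Z,Y)\ge z_0y_1 .
\]
If $z_0=0$, then $E\le2y_0-y-t^2=r-t^2\le t-1-t^2<0$. If $z_0\ge1$, then twice the maximum is at least $y_0+y_1=y$, and
\[
E\le4z_0+4y_0-2y-t^2=2r-t^2\le2t-2-t^2<0 .
\]
This completes Case 2 and the proof.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:scores}:}

\begin{proof}
The lower bound is \eqref{eq:lower}. For the upper bound we place a random third of the items at the two ends of the ranking, according to their scores, and use a Slater ranking for the rest.

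\medskip\noindent
\emph{Step 1: a bound for Slater rankings.} In the setting of Lemma \ref{lem:key}, the inequality $w\ge0$ implies $e(X)\ge-N(Y,X)-N(Z,X)$. Symmetrically, $e(Z)\le N(Z,Y)+N(Z,X)$. Bounding the maximum in \eqref{eq:key} below by the average of its two terms, we find that for every partition
\begin{equation}\label{eq:core}
8F\le K^2+e(X)-e(Z)=K^2+\sum_i(2\xi_i-1)e_i .
\end{equation}

\medskip\noindent
\emph{Step 2: the ranking.} Let $m$ be a median of $e_1,\ldots,e_K$. Put $\sigma_i=1$ for the $\lfloor K/2\rfloor$ items with the largest scores and $\sigma_i=-1$ for the $\lfloor K/2\rfloor$ items with the smallest, breaking ties arbitrarily. If an item remains, choose its sign so that $m\sum\sigma_i\ge0$. Then $|\sum\sigma_i|\le1$ and $\sum\sigma_ie_i\ge\sum|e_i-m|$. Since $K|m|=|\sum(e_i-m)|$, we also have $2\Delta=\sum|e_i|\le2\sum|e_i-m|$. Therefore
\begin{equation}\label{eq:signs}
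\sum_i\sigma_ie_i\ge\Delta .
\end{equation}

Let $t_1,\ldots,t_K$ be independent and uniform on $[0,1]$. Call $i$ \emph{inner} if $t_i>1/3$, and \emph{outer} otherwise. Let $\pi$ list first the outer items with $\sigma_i=1$, by increasing $t_i$; then the inner items, in a Slater ranking of the relation among them; and last the outer items with $\sigma_i=-1$, by decreasing $t_i$. Write $K'$ for the number of inner items, and $e'_j$ for the analogue of $e_j$ computed among them.

Let $O_j=\{i:t_i<\min(t_j,1/3)\}$. An item $i\in O_j$ is above $j$ if and only if $\sigma_i=1$. Almost surely, each pair containing an outer item can be written in exactly one way as $\{i,j\}$ with $i\in O_j$. Let $\alpha_j$ and $\beta_j$ be the numbers of upsets from $j$ to $O_j$ and from $O_j$ to $j$. With $a_{ij}=1$ if $i\to j$ and $a_{ij}=-1$ if $j\to i$,
\[
\alpha_j+\beta_j=\frac12\sum_{i\in O_j}(1-\sigma_ia_{ij}),\qquad
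\alpha_j-\beta_j=\frac12\sum_{i\in O_j}(\sigma_i+a_{ji}).
\]
For any partition, these upsets contribute to \eqref{eq:Fxi} at most
\[
(1-\xi_j)\alpha_j+\xi_j\beta_j=\tfrac12(\alpha_j+\beta_j)-\tfrac12(2\xi_j-1)(\alpha_j-\beta_j).
\]
Put $R_j=(\alpha_j-\beta_j)/2$ for outer $j$, and $R_j=(\alpha_j-\beta_j)/2-e'_j/8$ for inner $j$. Apply Lemma \ref{lem:dual}, in which $q\le K/2$, and use \eqref{eq:core} for the upsets among the inner items. Since $|2\xi_j-1|\le1$,
\begin{equation}\label{eq:random}
p(\pi)\le\frac{K'^2}{8}+\frac12\sum_j(\alpha_j+\beta_j)+\sum_j|R_j|+\frac K4 .
\end{equation}

\medskip\noindent
\emph{Step 3: expectations.} We have $\mathbb{E}K'^2=(4K^2+2K)/9$, and $\mathbb{P}(i\in O_j)=5/18$ for $i\ne j$. By \eqref{eq:signs}, the first two terms of \eqref{eq:random} have total expectation
\[
\frac{K^2}{18}+\frac K{36}+\frac5{72}\Big\{K(K-1)-\sum_i\sigma_ie_i\Big\}\le\frac{K^2}8-\frac{5\Delta}{72}.
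\]
Given $t_j$, the variable $R_j$ is a sum of $K-1$ independent terms, each at most $1/2$ in absolute value. Its conditional standard deviation is thus at most $\sqrt K/2$. With $\rho_j=\sum_{i\ne j}\sigma_i$, its conditional mean is
\[
\frac{t_j}{4}(\rho_j+e_j)\quad\text{if } t_j\le\tfrac13,\qquad\qquad
\frac1{12}(\rho_j+e_j)-\frac18\cdot\frac23\,e_j=\frac{\rho_j}{12}\quad\text{if } t_j>\tfrac13 .
\]
As $|\rho_j|\le2$, integrating over $t_j$ gives $\mathbb{E}|R_j|\le|e_j|/72+5/36+\sqrt K/2$. Finally, Theorem \ref{thm:formula} and $\sum|e_j|=2\Delta$ yield
\[
\tau(\D)\le\mathbb{E}\,p(\pi)\le\frac{K^2}8-\frac{5\Delta}{72}+\frac{2\Delta}{72}+\frac{K^{3/2}}2+\frac{7K}{18}
\le\frac{K^2}8-\frac\Delta{24}+K^{3/2}. \qedhere
\]
\end{proof}

\end{document}
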